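# Sharp Limits to Identifiability of the Error Distribution in Random Effects Models

Claude

*Autonomous unpublished manuscript*

We determine how far from identifiable the error distribution in a random effects model can be when its characteristic function is unrestricted. Each of many small datasets consists of an arbitrarily distributed location plus $n\ge2$ independent, identically distributed errors with mean 0 and variance 1. We prove that two error distribution functions compatible with the same distribution of data differ at $x$ by at most $1/\{n(1+x^2)\}$, and we construct examples showing that this is best possible for every $n$ and $x$. When higher moments exist, the sharp bound is the Chebyshev–Markov–Stieltjes bound divided by $n$. For $n\ge4$ the same bounds hold when scales also vary randomly. We also show that each additional replicate strictly enlarges the class of identifiable location models, answering a question of Hart and Cañette. If only the distribution of a single residual is used, the worst-case ambiguity does not tend to 0 as $n$ increases.

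Key Words: Christoffel function; Kotlarski's lemma; Orthogonal exponentials; Partial identification; Repeated measurements.

## 1. INTRODUCTION

When many small datasets share an error distribution, one hopes to learn that distribution by pooling them. Hart and Cañette (2011), henceforth HC, studied this problem in the model

$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad i=1,\ldots,p,\quad j=1,\ldots,n. \tag{1.1}$$

We use it under the following assumptions.

A1. The pairs $(\mu_i,\sigma_i)$ are independent draws from an arbitrary distribution on $\mathbb R\times(0,\infty)$.

A2. The errors are independent of these pairs and of one another. They have a common distribution function $F$ with mean 0 and variance 1.

Following HC, we call (1.1) the location-scale random effects (LSRE) model, and the location random effects (LRE) model when $\sigma_i$ is constant. The constant is determined by $E(X_{i1}-X_{i2})^2$, and we take it to be 1. In the LRE model, $G$ denotes the distribution of $\mu_i$ and $H_{n,F,G}$ that of one dataset. The index $i$ is dropped from now on.

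As $p\to\infty$ the data reveal $H_{n,F,G}$ and nothing else. Our question is how far apart two error distributions can be if both are compatible with it.

Earlier work gives conditions under which the distance is 0. Two replicates suffice if the characteristic function (cf) of $F$ vanishes on no interval (Reiersøl 1950; see also Kotlarski 1967; Evdokimov and White 2012). Under the same condition, HC identified $F$ from a pair of differences or from one residual when $n\ge3$. They also identified $F$ in the LSRE model when $n\ge4$, under conditions on the zeros of three cf's. Capitao-Miniconi, Gassiat, and Lehéricy (2024) allowed arbitrary errors, but required $\mu$ to have a moment generating function that is everywhere finite and of controlled growth. Kato, Sasaki, and Ura (2018) developed inference that does not presuppose identification.

Some condition is needed for exact identification. Kovalenko gave, for every $n$, distributions that are not translates of each other but yield the same distribution of differences in samples of size $n$ (see Prohorov 1967). Jaming and Kolountzakis (2003, Theorem 2.4) gave smooth examples in the equivalent language of higher order correlations. Stability of reconstruction from differences was studied by Kagan and Klebanov (1981). We know of no previous determination of the largest possible discrepancy between the two distribution functions.

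The matter bears on a question in Section 7.2 of HC. Let $\mathcal F_n$ be the class of pairs $(F,G)$ that are uniquely determined by $H_{n,F,G}$. HC suggested that these classes grow with $n$, and asked whether the gain could justify fitting distributions of higher dimension. Our contributions are the following.

C1. In the LRE model with $n\ge2$, any two error distributions compatible with the same distribution of data satisfy

$$|F_1(x)-F_2(x)|\le\frac1{n(1+x^2)}\qquad\text{for all }x. \tag{1.2}$$

Nothing beyond A1 and A2 is assumed. Higher moments, if they exist, give a sharper bound.

C2. These bounds are best possible for every $n\ge2$ and every $x$, even for smooth densities with all moments finite. In particular, the worst-case ambiguity in the supremum norm is exactly $1/n$.

C3. Every inclusion $\mathcal F_n\subset\mathcal F_{n+1}$, $n\ge2$, is strict, and there are pairs $(F,G)$ for which no finite $n$ identifies $F$.

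C4. Neither location-free statistic of HC has worst-case ambiguity tending to 0 in the supremum norm. For paired differences it is $1/3$ for all $n\ge3$. For the residual its lower limit as $n\to\infty$ is at least $1/16$.

C5. For $n\ge4$, the bounds in C1 hold and are sharp in the LSRE model.

Section 2 proves the upper bound and Section 3 constructs the matching examples. Section 4 establishes C3 and C4, Section 5 treats random scales, and Section 6 contains closing remarks.

## 2. AN UPPER BOUND FOR THE LOCATION RANDOM EFFECTS MODEL

The bound is stated in Section 2.1. In Section 2.2 we show that a failure of identifiability produces $n$ exponentials that are orthogonal in $L^2(F)$. Section 2.3 converts this orthogonality into a bound on distribution functions.

### 2.1 STATEMENT OF THE BOUND

Let $D_{n,F}$ be the distribution of $(\epsilon_2-\epsilon_1,\ldots,\epsilon_n-\epsilon_1)$. In the LRE model it is observable and does not involve $G$.

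Suppose that $F$ has moments $\beta_0=1,\beta_1=0,\beta_2=1,\ldots,\beta_{2k}$, and that the Hankel matrix $B=(\beta_{j+l})_{0\le j,l\le k}$ is positive definite. With $v_x=(1,x,\ldots,x^k)^\top$, the Christoffel function is

$$\lambda_k(x)=\frac1{v_x^\top B^{-1}v_x}=\min\Big\{\int q^2\,dF:\ q\text{ a real polynomial},\ \deg q\le k,\ q(x)=1\Big\}.$$

The case $k=1$ is always available, and $\lambda_1(x)=1/(1+x^2)$. The Chebyshev–Markov–Stieltjes inequality says that two distribution functions with these moments differ at $x$ by at most $\lambda_k(x)$ (Akhiezer 1965).

**Theorem 1.** *Let $F_1$ and $F_2$ have mean 0 and variance 1. Suppose that either*

*(i) $n\ge2$ and $H_{n,F_1,G_1}=H_{n,F_2,G_2}$ for some $G_1,G_2$, or*

*(ii) $n\ge3$ and $D_{n,F_1}=D_{n,F_2}$.*

*Then (1.2) holds. More generally, if $F_1$ has moments up to order $2k$ with positive definite Hankel matrix, then*

$$|F_1(x)-F_2(x)|\le\frac{\lambda_k(x)}n\qquad\text{for all }x.$$

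For example, the microarray data of HC have $n=5$. Five replicates determine $F(3)$ to within $1/50$. If the first four moments of $F$ are those of the standard normal distribution, then $\lambda_2(x)=2/(3+x^4)$ and the bound becomes $1/210$.

### 2.2 GAPS AND ORTHOGONAL EXPONENTIALS

Throughout the article $m=n-1$. For $V\subset\mathbb R$, let $V_j$ be the set of sums of $j$ elements of $V$, with repetitions allowed.

**Lemma 1.** *Let $V$ be an open set containing 0, and let $T>0$ lie outside $V_m$. Then there are points $0=t_0<t_1<\cdots<t_m\le T$ such that $t_l-t_j\notin V$ whenever $j<l$.*

*Proof.* The sets $V_j$ are open and increase with $j$. Hence the numbers

$$t_j=\min\{t\ge0:t\notin V_j\},\qquad j=1,\ldots,m,$$

exist and satisfy $0<t_1\le\cdots\le t_m\le T$. Since $V\subset V_l$, we have $t_l-t_0\notin V$.

Suppose that $1\le j<l$ and $t_l-t_j\in V$. For small $\delta>0$ we have $t_j-\delta\in V_j$ and $t_l-t_j+\delta\in V$. Thus $t_l\in V_{j+1}\subset V_l$, a contradiction. The points are distinct because $0\in V$. ∎

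Define the *gap set* $Z(F)$ to be the closure of the union of all open intervals on which the cf of $F$ vanishes. Its complement is open and symmetric and contains 0. The points at which the cf is nonzero form a dense subset of this complement.

Write $\psi_1,\psi_2,\gamma_1,\gamma_2$ for the cf's of $F_1,F_2,G_1,G_2$. The next proof uses the familiar device of extending equality of cf's along sums of frequencies; compare Jaming and Kolountzakis (2003). We apply Lemma 1 at the point where the extension stops.

**Lemma 2.** *Let $F_1\ne F_2$ satisfy the hypotheses of Theorem 1. Then there are points $0=t_0<\cdots<t_m\le T$ such that $\psi_1=\psi_2$ on $[-T,T]$ and $t_l-t_j\in Z(F_1)$ whenever $j\ne l$.*

*Proof.* In both cases (i) and (ii),

$$\prod_{j=1}^n\psi_1(s_j)=\prod_{j=1}^n\psi_2(s_j)\qquad\text{whenever }s_1+\cdots+s_n=0. \tag{2.1}$$

When $n=2$ we also have

$$\gamma_1(s+t)\psi_1(s)\psi_1(t)=\gamma_2(s+t)\psi_2(s)\psi_2(t). \tag{2.2}$$

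Put $r=\psi_1/\psi_2$ near 0. By (2.1) if $n\ge3$, and by (2.2) if $n=2$, the product $r(s)r(t)$ depends only on $s+t$ for small $s,t$. It therefore equals $r(s+t)$. Both means are 0, so $r'(s)=r(s)r'(0)=0$, and $\psi_1=\psi_2$ near 0. Consequently

$$T=\sup\{t:\psi_1=\psi_2\text{ on }[-t,t]\}$$

is positive and finite. Let $U=\mathbb R\setminus Z(F_1)$ and $V=U\cap(-T,T)$.

We first show that $T\notin V_m$. Take $u_1,\ldots,u_m\in V$ at which $\psi_1$ is nonzero. Equation (2.1) at $(\sum u_j,-u_1,\ldots,-u_m)$ gives $\psi_1(\sum u_j)=\psi_2(\sum u_j)$. By density and continuity, $\psi_1=\psi_2$ on the open symmetric set $V_m$. The definition of $T$ then excludes $T\in V_m$.

We next show that $T\notin U$. Suppose otherwise. If $m\ge2$, then $T=(T-\delta)+\delta\in V_2\subset V_m$ for small $\delta>0$, which has been excluded. If $m=1$, then (2.2) gives $\gamma_1=\gamma_2\ne0$ on some interval $(-2\delta,2\delta)$ with $0<\delta<T$. Choose $u\in(T-\delta,T)$ with $\psi_1(u)\ne0$. Equation (2.2) at $(s,-u)$ gives $\psi_1(s)=\psi_2(s)$ for $T\le s<T+\delta$, again contradicting the definition of $T$.

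Now apply Lemma 1. The positive differences $t_l-t_j$ lie in $(0,T]\setminus V$, which is contained in $Z(F_1)$. The negative ones lie in $Z(F_1)$ by symmetry. ∎

### 2.3 FROM FREQUENCIES TO DISTRIBUTION FUNCTIONS

The following is a Chebyshev–Markov–Stieltjes inequality for functions of exponential type. Inequalities of this kind belong to the theory of extremal majorants (Holt and Vaaler 1996), and our use of a Laplace transform follows that theory (Littmann 2006). We prove the version that we need.

**Lemma 3.** *Suppose that the cf's of $F_1$ and $F_2$ agree on $[-T,T]$, where $T>0$. Let $P(y)=q(y)\sum_jb_je^{it_jy}$, where the sum is finite, each $t_j\in[0,T]$, and $q$ is a real polynomial with $\int q^2dF_1<\infty$. Then*

$$|P(x)|^2\,|F_1(x)-F_2(x)|\le\int|P|^2\,dF_1\qquad\text{for all }x. \tag{2.3}$$

*Proof.* **Step 1: reductions.** Inequality (2.3) is preserved when a sequence of functions $P$ converges both pointwise and in $L^2(F_1)$. For $l\le\deg q$, the function $y^le^{ity}$ is such a limit of

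$$\Big(\frac{e^{i\delta y}-1}{i\delta}\Big)^le^{ity}$$

as $\delta\to0$. The sign of $\delta$ can be chosen to keep all frequencies in $[0,T]$. These frequencies can in turn be approximated by multiples of $T/N$. We may thus assume that $P(y)=\sum_{j=0}^Nb_je^{ijhy}$ with $h=T/N$.

The left side of (2.3) is right-continuous, so it suffices to treat Lebesgue almost every $x$. By Fubini's theorem, almost every $x$ satisfies

$$\int\log^+\frac1{|y-x|}\,d(F_1+F_2)(y)<\infty. \tag{2.4}$$

Such an $x$ is an atom of neither distribution. There is nothing to prove if $P(x)=0$. After translating and normalizing, we may take $x=0$ and $P(0)=1$.

**Step 2: a minorant with real zeros.** Put $c=\cos(hy/2)$ and $s=\sin(hy/2)$. Then $e^{-iNhy/2}P(y)$ is a homogeneous polynomial of degree $N$ in $(c,s)$ in which $c^N$ has coefficient 1. It therefore factors as $\prod_{j=1}^N(c-z_js)$ with complex $z_j$. Write $\operatorname{Re}z_j=\tan\alpha_j$ with $|\alpha_j|<\pi/2$, and set

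$$Q(y)=\prod_{j=1}^N(c-s\tan\alpha_j)^2=\prod_{j=1}^N\frac{\cos^2(\alpha_j+hy/2)}{\cos^2\alpha_j}.$$

This is a trigonometric polynomial with frequencies in $[-T,T]$, and $0\le Q\le|P|^2$ on the real line. Hence

$$I:=\int Q\,dF_1=\int Q\,dF_2\le\int|P|^2\,dF_1.$$

The hyperbolic secant density $\{2\cosh(\pi w/2)\}^{-1}$ has moment generating function $1/\cos z$ for $|\operatorname{Re}z|<\pi/2$. Thus $v\mapsto\cos\alpha/\cos(\alpha+ihv/2)$ is the cf of an exponentially tilted and rescaled hyperbolic secant distribution. It follows that $1/Q(iv)$ is an integrable cf. Let $g$ be the corresponding density and put $\omega=\int_{-\infty}^0g$.

For $y>0$ we have $(y-iv)^{-1}=\int_0^\infty e^{-yw}e^{ivw}dw$, and for $y<0$ we have $(y-iv)^{-1}=-\int_0^\infty e^{yw}e^{-ivw}dw$. Fourier inversion gives

$$J(y):=\frac1{2\pi}\int_{-\infty}^\infty\frac{dv}{Q(iv)(y-iv)}=\begin{cases}\int_0^\infty e^{-yw}g(-w)\,dw,&y>0,\\[2pt]-\int_0^\infty e^{yw}g(w)\,dw,&y<0.\end{cases}$$

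In particular,

$$\omega-1\le J(y)\le\omega\qquad\text{for all }y\ne0. \tag{2.5}$$

**Step 3: an identity.** Let $\nu$ be the signed measure $dF_1-dF_2$. For nonreal $z$ and $|t|\le T$, the function

$$y\mapsto\frac{e^{ity}-e^{itz}}{y-z}=i\int_0^te^{iuy}e^{i(t-u)z}\,du$$

has $\nu$-integral 0. By linearity, so does $\{Q(y)-Q(z)\}/(y-z)$. Taking $z=iv$ with $v\ne0$ gives

$$\int\frac{\nu(dy)}{y-iv}=\int\frac{Q(y)}{Q(iv)(y-iv)}\,\nu(dy).$$

Integrate over $|v|\le A$, divide by $2\pi$, and let $A\to\infty$. Condition (2.4) and the integrability of $1/Q(iv)$ justify the interchanges. The left side is $\pi^{-1}\int\arctan(A/y)\,\nu(dy)$, which tends to $F_2(0)-F_1(0)$. Therefore

$$F_2(0)-F_1(0)=\int QJ\,dF_1-\int QJ\,dF_2.$$

By (2.5), both integrals lie in $[(\omega-1)I,\omega I]$. They differ by at most $I$, which proves (2.3). ∎

*Proof of Theorem 1.* Assume $F_1\ne F_2$, and take $T,t_0,\ldots,t_m$ from Lemma 2. Fix $x$, and let $q$ attain the minimum defining $\lambda_k(x)$ for $F_1$.

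The function $t\mapsto\int q(y)^2e^{ity}\,dF_1(y)$ is a linear combination of $\psi_1$ and its first $2k$ derivatives, all of which are continuous. It vanishes on every open interval on which $\psi_1$ vanishes, and hence on $Z(F_1)$. The $n$ functions $q(y)e^{it_jy}$ are therefore orthogonal in $L^2(F_1)$. It follows that

$$P(y)=q(y)\sum_{j=0}^me^{it_j(y-x)}$$

satisfies $P(x)=n$ and $\int|P|^2dF_1=n\lambda_k(x)$. Lemma 3 gives $n^2|F_1(x)-F_2(x)|\le n\lambda_k(x)$. ∎

## 3. EXAMPLES SHOWING THAT THE BOUND IS SHARP

### 3.1 STATEMENT OF THE LOWER BOUND

**Theorem 2.** *Let $n\ge2$, $k\ge1$, and $x\in\mathbb R$. Let $\beta_0=1,\beta_1=0,\beta_2=1,\ldots,\beta_{2k}$ have positive definite Hankel matrix, and let $c<\lambda_k(x)/n$. Then there are distributions $F_1,F_2$ with these moments, and a distribution $G$, such that*

$$H_{n,F_1,G}=H_{n,F_2,G}\qquad\text{and}\qquad F_1(x)-F_2(x)>c.$$

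*All three may be chosen to have infinitely differentiable densities and to integrate $\exp(|y|^\alpha)$ for every $\alpha\in(0,1)$.*

The range of $\alpha$ cannot be extended to include 1. An error distribution with an exponential moment has an analytic cf, so its gap set is empty, and Lemma 2 shows that it is identified.

### 3.2 CONSTRUCTION

We say that a density has *band $a$* if it is a Schwartz function and its cf vanishes outside $(-a,a)$. As is usual in counterexamples for higher order correlations, we modulate such a density periodically. To reach the exact constant, we need a density nearly as tall at $x$ as its band and moments allow, together with a modulation that concentrates on a lattice.

**Lemma 4.** *For each $\eta\in(0,1)$ there is an even density $K$ of band 1 such that its cf $\kappa$ is positive on $(-1,1)$, $2\pi K(0)\ge1-\eta$, and $\int\exp(|y|^\alpha)K(y)\,dy<\infty$ for all $\alpha\in(0,1)$.*

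*Proof.* Let $U_1,U_2,\ldots$ be independent and uniform on $[-1,1]$. Take $\ell_j$ proportional to $1/\{j\log^2(j+1)\}$, with $\sum\ell_j=\eta/2$. The cf of $\sum\ell_jU_j$ at $y$ has modulus at most $2^{-\#\{j:\,\ell_j|y|\ge2\}}$. For some $C>0$ and all large $|y|$, this is at most $\exp(-C|y|/\log^2|y|)$.

Convolve the distribution of $\sum\ell_jU_j$ with the indicator of $[-(1-\eta)/2,(1-\eta)/2]$, and call the result $g$. This function is smooth, even, positive exactly on $(-1/2,1/2)$, and bounded by 1. Its integral is $1-\eta$. With $\hat g$ its Fourier transform, put

$$\kappa=\frac{g*g}{\int g^2},\qquad K=\frac{\hat g^{\,2}}{2\pi\int g^2}.$$

Then $2\pi K(0)=(\int g)^2/\int g^2\ge1-\eta$. The other properties follow from those of $g$ and the decay of $\hat g$. ∎

Let $f$ be a density of band $a$ with cf $\psi$. Let $\Omega>a$ and $h=2\pi/\Omega$. Let $w$ be a nonnegative measure of period $h$ whose Fourier series is $\sum_lc_le^{il\Omega y}$, with $c_0=1$. Translate $w$ by $\theta$, multiply it by $f$, and call the result $F^\theta$. Its Fourier transform is

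$$\psi^\theta(t)=\sum_{l\in\mathbb Z}c_le^{-il\Omega\theta}\psi(t+l\Omega). \tag{3.1}$$

We have $\psi^\theta=\psi$ on $[-(\Omega-a),\Omega-a]$. Thus $F^\theta$ is a probability distribution with the same moments as $f$.

Two choices of $w$ will be used repeatedly.

- The *lattice modulation* has $c_l=1$ for all $l$. Then $F^\theta$ puts mass $hf(\theta+lh)$ at $\theta+lh$, for $l\in\mathbb Z$.
- The *Poisson modulation* has $c_l=\rho^{|l|}$, where $0<\rho<1$. Then $w$ has a smooth, bounded, positive density. As $\rho\uparrow1$, formula (3.1) shows that $F^\theta$ converges weakly to its lattice version.

**Lemma 5.** *Suppose that $G$ has a density of band $\delta$ and that $\Omega\ge na+\delta$. Then $H_{n,F^\theta,G}$ does not depend on $\theta$.*

*Proof.* Let $\gamma$ be the cf of $G$. By (3.1), the cf of a dataset at $(s_1,\ldots,s_n)$ is

$$\sum_{l_1,\ldots,l_n}e^{-i\Omega\theta\sum_jl_j}\,\gamma\Big(\sum_js_j\Big)\prod_{j=1}^nc_{l_j}\psi(s_j+l_j\Omega).$$

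In a nonzero term, $|\sum s_j|<\delta$ and $|s_j+l_j\Omega|<a$ for every $j$. Hence $\Omega|\sum l_j|<na+\delta\le\Omega$, which forces $\sum l_j=0$. ∎

*Proof of Theorem 2.* Choose $\eta\in(0,1)$ with $(1-\eta)^3\lambda_k(x)/n>c$, and let $\xi$ have the density $K$ of Lemma 4. We seek a variable $Y$, independent of $\xi$ and with a large atom at $x$, such that $Y+\xi/a$ has moments $\beta_0,\ldots,\beta_{2k}$.

The required moments of $Y$ solve a triangular linear system with unit diagonal. Their Hankel matrix $B_a$ tends to $B$ as $a\to\infty$. Put $b=(1-\eta)\lambda_k(x)$. The Hankel matrix $B-bv_xv_x^\top$ is positive definite because $b\,v_x^\top B^{-1}v_x<1$. Fix $a$ so large that $B_a-bv_xv_x^\top$ is also positive definite.

Every positive definite Hankel matrix is the moment matrix of a finitely supported positive measure (Akhiezer 1965, Chapters 1–2). Take such a measure for $B_a-bv_xv_x^\top$ and add mass $b$ at $x$. This gives the distribution of $Y$. The density $f$ of $Y+\xi/a$ has band $a$, has the prescribed moments, and satisfies $f(x)\ge baK(0)$.

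Set $\Omega=na/(1-\eta)$ and $\delta=\Omega-na$, and give $G$ the density $\delta K(\delta y)$. For the lattice modulation of $f$ and $0<\tau<h$,

$$F^{x-\tau}(x)-F^{x+\tau}(x)=h\sum_{l\le0}f(x-\tau+lh)-h\sum_{l<0}f(x+\tau+lh).$$

As $\tau\downarrow0$ this tends to

$$hf(x)\ge\frac{2\pi baK(0)}\Omega\ge(1-\eta)^3\frac{\lambda_k(x)}n>c. \tag{3.2}$$

Fix $\tau$ so that the difference exceeds $c$. Neither distribution has an atom at $x$, so the difference still exceeds $c$ for the Poisson modulations with $\rho$ close to 1. Take these as $F_1$ and $F_2$. They inherit the smoothness and tail properties of $K$, and Lemma 5 gives $H_{n,F_1,G}=H_{n,F_2,G}$. ∎

## 4. IDENTIFIABILITY AND DIMENSION

We now return to the question of HC. Section 4.1 describes the gain from each additional coordinate, and Section 4.2 the loss from using a statistic of low dimension.

In the examples below, the error distributions being compared have mean 0 and a common finite variance. Dividing all variables by the common standard deviation gives A2 and does not change distances in the supremum norm.

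### 4.1 THE CLASSES OF IDENTIFIABLE MODELS

Clearly $\mathcal F_n\subset\mathcal F_{n+1}$, since a replicate may be discarded.

**Theorem 3.** *The following hold in the LRE model.*

*(a) Let $n\ge2$. If no $n$ distinct real numbers have all their pairwise differences in $Z(F)$, then $(F,G)\in\mathcal F_n$ for every $G$. This applies, in particular, if $F$ has an atom of mass greater than $1/n$.*

*(b) For every $n\ge2$, the class $\mathcal F_{n+1}\setminus\mathcal F_n$ contains a pair with infinitely differentiable densities and all moments finite.*

*(c) For every positive sequence $b_n=o(1/n)$ there is a fixed pair $(F,G)$ with the following property. For infinitely many $n$, some error distribution $F^*$ satisfies $H_{n,F^*,G}=H_{n,F,G}$ and $\sup_x|F^*(x)-F(x)|>b_n$. In particular, this pair belongs to no $\mathcal F_n$.*

For $n=2$, the first condition in (a) says that the cf vanishes on no interval. The lattice distribution $F^0$ in the proof of Theorem 2, with $x=0$ and $k=1$, shows that the threshold $1/n$ for atoms cannot be lowered.

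*Proof.* (a) Lemma 2 shows that $F$ is identified. Let $V=\mathbb R\setminus Z(F)$. By Lemma 1 and symmetry, $V_m=\mathbb R$. Hence sums of $m$ points at which the cf $\psi$ of $F$ is nonzero are dense in $\mathbb R$. The observable function $\gamma(\sum_{j\le m}s_j)\prod_{j\le m}\psi(s_j)$ therefore determines the cf $\gamma$ of $G$.

For the assertion about atoms, suppose that $t_0,\ldots,t_m$ have their pairwise differences in $Z(F)$. Then for every $x$,

$$n=\int\Big|\sum_{j=0}^me^{it_j(y-x)}\Big|^2dF(y)\ge n^2\Pr(\epsilon=x).$$

(b) Apply the Poisson modulation to $f=K$, with $\rho=1/2$ and $\Omega=n+1/2$. Give $G$ the density $K(y/2)/2$. By (3.1), $F^0\ne F^{\pi/\Omega}$, so Lemma 5 shows that $(F^0,G)\notin\mathcal F_n$.

The cf of $F^0$ is positive on $(-1,1)+\Omega\mathbb Z$. Among any $n+1$ real numbers, two are within $\Omega/(n+1)<1$ of each other modulo $\Omega$. Their difference is outside $Z(F^0)$. Part (a) gives $(F^0,G)\in\mathcal F_{n+1}$.

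(c) For integers $2\le n_1<n_2<\cdots$ to be chosen, put $a_1=1$, $\Omega_j=(n_j+1)a_j$, and $a_{j+1}=2\Omega_j$. Define

$$f_j(y)=K(y)\prod_{l<j}(1+2^{-l}\cos\Omega_ly),\qquad w_j(y)=\prod_{l\ge j}(1+2^{-l}\cos\Omega_ly).$$

By (3.1) and induction, $f_j$ is a density of band $a_j$ with the moments of $K$. The product $w_j$ converges uniformly. Each ratio $\Omega_{l+1}/\Omega_l$ is an integer of size at least 6. Thus $w_j$ has period $2\pi/\Omega_j$ and Fourier coefficients $c_0=1$ and $c_{\pm1}=2^{-j-1}$.

Let $F$ have density $f_jw_j$, which does not depend on $j$, and let $G$ have density $K$. Let $F_j^*$ have density $f_j(y)w_j(y-\pi/\Omega_j)$. Lemma 5 gives $H_{n_j,F_j^*,G}=H_{n_j,F,G}$.

The Fourier transform of $Kf_j$ vanishes outside $[-a_j-1,a_j+1]\subset(-\Omega_j,\Omega_j)$. Expanding $w_j$ in its Fourier series therefore gives

$$\int e^{i\Omega_jy}K(y)\,d(F-F_j^*)(y)=2^{-j}\int Kf_j.$$

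Integration by parts yields

$$\sup_x|F(x)-F_j^*(x)|\ge\frac{2^{-j}\int Kf_j}{\Omega_j+\int|K'|}\ge\frac{C_j}{n_j},$$

where $C_j>0$ depends only on $K$, $j$, and $n_1,\ldots,n_{j-1}$. Choose the $n_j$ successively so that $n_jb_{n_j}<C_j$. ∎

### 4.2 PAIRED DIFFERENCES AND RESIDUALS

The paired differences method of HC fits $D_{3,F}$, whatever the value of $n\ge3$. By Theorems 1 and 2, its worst-case ambiguity at $x$ is exactly $1/\{3(1+x^2)\}$.

Their second method fits the distribution of the residual

$$R_n=\epsilon_1-\frac{\epsilon_2+\cdots+\epsilon_n}m.$$

This statistic uses every replicate, and $E(R_n-\epsilon_1)^2=1/m$ for every $F$. One might therefore expect its worst-case ambiguity to vanish as $n$ increases. In the supremum norm it does not.

**Theorem 4.** *Let $\Delta_n$ be the supremum of $\sup_x|F_1(x)-F_2(x)|$ over all pairs with mean 0 and variance 1 that give $R_n$ the same distribution. Then $\liminf_{n\to\infty}\Delta_n\ge1/16$.*

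*Proof.* Take $K$ from Lemma 4. Let $\xi,L,A_1,A_2$ be independent, where $\xi$ has density $K$ and the other three follow lattice modulations of $K$. Their parameters $(\Omega,\theta)$ are $(4,0)$ for $L$, $(2,0)$ for $A_1$, and $(2,\pi/2)$ for $A_2$. By (3.1), their cf's are

$$\chi(t)=\sum_l\kappa(t+4l),\qquad\phi_1(t)=\sum_l\kappa(t+2l),\qquad\phi_2(t)=\sum_l(-1)^l\kappa(t+2l).$$

Thus $\chi$ vanishes outside $S=(-1,1)+4\mathbb Z$, while $\phi_1=\phi_2$ on $S$.

For $j=1,2$, let $F_j$ be the distribution of $L+A_j/m+\xi/m^2$. These distributions have mean 0 and equal variances. Their cf's are

$$\psi_j(t)=\chi(t)\,\phi_j(t/m)\,\kappa(t/m^2).$$

The residual has cf $\psi_j(t)\psi_j(-t/m)^m$, which is 0 for both $j$ when $|t|\ge m^2$. When $|t|<m^2$ we have $-t/m^2\in S$, so $\psi_1(-t/m)=\psi_2(-t/m)$. If this common value is nonzero, then $t/m\in S$, and so $\psi_1(t)=\psi_2(t)$ as well. The two residual distributions are therefore equal.

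As $m\to\infty$,

$$F_j\Big(\frac\pi{4m}\Big)=\Pr\Big(mL+A_j+\frac\xi m\le\frac\pi4\Big)\to\Pr(L<0)+\Pr(L=0)\Pr\Big(A_j\le\frac\pi4\Big).$$

Here $\Pr(L=0)=\pi K(0)/2$. The variables $A_1$ and $A_2$ are symmetric and are supported on $\pi\mathbb Z$ and $\pi/2+\pi\mathbb Z$, respectively. Hence

$$\Pr(A_1\le\pi/4)=\frac12+\frac{\pi K(0)}2,\qquad\Pr(A_2\le\pi/4)=\frac12.$$

The two limits differ by $\{2\pi K(0)\}^2/16\ge(1-\eta)^2/16$. Since $\eta$ is arbitrary, the result follows. ∎

## 5. LOCATION-SCALE RANDOM EFFECTS MODELS

With at least four replicates, random scales do not increase the worst-case ambiguity. As in the proof of Theorem 2 of HC, we begin with two disjoint differences. Analytic continuation, made possible by the finite error variance, replaces their conditions on the zeros of cf's of logarithms.

**Theorem 5.** *Let $n\ge4$. Suppose that two LSRE models satisfying A1 and A2, with error distributions $F_1$ and $F_2$, give $(X_1,\ldots,X_n)$ the same distribution. Then $D_{n,F_1}=D_{n,F_2}$. Consequently the bounds of Theorem 1 hold, and they are best possible.*

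*Proof.* We use the following consequence of the reflection principle. A function that is analytic on $0<\operatorname{Re}z<2$, continuous on the closed strip, and zero on an interval of the imaginary axis vanishes identically.

In model $j$, put

$$M_j(s)=E\sigma^{is},\qquad\Phi_j(z)=E\big[|\epsilon_1-\epsilon_2|^z;\ \epsilon_1\ne\epsilon_2\big].$$

By A2, $\Phi_j$ is analytic in the strip and continuous on its closure, with $\Phi_j(0)>0$ and $\Phi_j(2)=2$. The function

$$E\big[|X_1-X_2|^{is}|X_3-X_4|^{it};\ X_1\ne X_2,\ X_3\ne X_4\big]=M_j(s+t)\Phi_j(is)\Phi_j(it) \tag{5.1}$$

is the same in both models. Setting $s=t=0$ gives $\Phi_1(0)=\Phi_2(0)$.

Near 0, the continuous ratio $r(s)=\Phi_1(is)/\Phi_2(is)$ therefore satisfies $r(s)r(t)=r(s+t)$ and $r(-s)=\overline{r(s)}$. Hence $r(s)=e^{ics}$ near 0, for some real $c$. It follows that $\Phi_1(z)=e^{cz}\Phi_2(z)$ throughout the closed strip, and $z=2$ gives $c=0$. By (5.1), $M_1=M_2\ne0$ near 0.

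Let $d=(\epsilon_2-\epsilon_1,\ldots,\epsilon_n-\epsilon_1)$, so that $\sigma d$ is observable. For a Borel subset $C$ of the unit sphere, define in model $j$

$$\Phi_{j,C}(z)=E\big[\|d\|^z;\ d\ne0,\ d/\|d\|\in C\big].$$

The product $M_j(s)\Phi_{j,C}(is)$ is determined by the distribution of $\sigma d$. Thus $\Phi_{1,C}(is)=\Phi_{2,C}(is)$ for small $s$, and by analytic continuation for all $s$. By uniqueness of Fourier transforms, the two models induce the same measure for $(\log\|d\|,d/\|d\|)$ on $\{d\ne0\}$. The remaining mass is at $d=0$, so $D_{n,F_1}=D_{n,F_2}$.

The bounds now follow from Theorem 1(ii). They are sharp by Theorem 2, since every LRE model is an LSRE model. ∎

## 6. DISCUSSION

We close with a consequence for estimation, a contrast with the location distribution, and some remaining questions.

### 6.1 MINIMUM DISTANCE WITHOUT IDENTIFIABILITY

Consider the LRE model with fixed $n\ge3$, and take any metric for weak convergence on $\mathbb R^{n-1}$. Let $\hat F_p$ minimize, to within $o(1)$, the distance between $D_{n,F'}$ and the empirical distribution of the observed difference vectors. The minimum is over $F'$ with mean 0 and variance at most 1. If $F$ is continuous, then

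$$\limsup_{p\to\infty}\ \sup_x|\hat F_p(x)-F(x)|\le\frac1n\qquad\text{almost surely}.$$

Indeed, almost surely $D_{n,\hat F_p}\to D_{n,F}$ weakly, and the sequence $\hat F_p$ is tight and uniformly integrable. Every subsequential limit thus has mean 0 and the same distribution of differences as $F$, and hence variance 1. By Theorem 1 it is within $1/n$ of $F$. Uniformity in $x$ follows from monotonicity, using a finite grid of continuity points of the limit on which the increments of $F$ are small.

### 6.2 THE DISTRIBUTION OF LOCATIONS

No comparable bound holds for $G$. Let $F$ have a density of band $a$, so that $H_{n,F,G}$ involves the cf of $G$ only on $[-na,na]$. Apply the lattice modulation to $bK(by)$ with $\Omega=b+na$. By (3.1), the resulting distributions $G^\theta$ all have the same cf on that interval.

The calculation leading to (3.2) shows that two of them can differ at 0 by nearly $2\pi K(0)b/(b+na)$, which can be made arbitrarily close to 1. For every $n\ge2$, then, the worst-case ambiguity in the supremum norm is $1/n$ for $F$ but 1 for $G$.

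### 6.3 REMAINING QUESTIONS

Our upper bound for the LSRE model requires $n\ge4$, although the examples apply to every $n\ge2$. We have not determined the exact value of $\Delta_n$ in Theorem 4. It would also be of interest to know whether some vector of linear contrasts, of fixed dimension, can have worst-case ambiguity tending to 0 as $n\to\infty$. Section 4.2 rules out the two choices made by HC.
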